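# A Telescoping Proof of the Sum-Product Algorithms for Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Bock, Erreygers and Krak showed that two backward recursions compute the lower expectations of sum-product inferences exactly. We derive both results from one pointwise identity, obtained by adding up the equations of the recursion. For imprecise Markov chains under complete independence or epistemic irrelevance, it is enough to take the ordinary expectation of this identity: no sum-product law or induction on lower expectations is needed. For an arbitrary set of processes that satisfies a sum-product law, the law says that all terms of the identity but the first may be deleted. The original statements follow in full.

## 1 INTRODUCTION

When the transition probabilities of a system are only known to lie in given sets, its evolution can be described by a set of stochastic processes, called an imprecise Markov chain. Under complete independence this set contains only Markov chains. Under epistemic irrelevance its members may also depend on the past [De Cooman and Hermans, 2008]. In both cases, one wants the tightest bounds on the expectation of some function of the states.

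De Bock et al. [2021] proved that, for functions with a sum-product form, the two models give the same bounds under mild conditions, and that these bounds can be computed in time linear in the horizon. Their proof has two stages. Their Propositions 1 and 2 establish two sum-product laws, by choosing a nearly optimal process and modifying it. Their Theorems 1 and 2 then derive two recursions from these laws, by two inductions with different invariants. We know of no other proof in this generality. Related results are discussed in Section 4.

Our contribution is a simpler argument, which rewrites the function itself before any expectation is taken. The result is Equation (8), and it covers both recursions. From it, a few lines give the theorems for arbitrary sets of processes (Theorem 1). A few more give the conclusion for both types of imprecise Markov chain, bypassing both stages of the original proof (Theorem 2). Telescoping is a classical device in dynamic programming, and we claim only this use of it. Our proofs rely on no earlier result.

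## 2 IMPRECISE MARKOV CHAINS

We use the models of De Bock et al. [2021], in a notation that suppresses the arguments of functions.

### 2.1 PROCESSES AND EXPECTATIONS

Let $X_1,X_2,\ldots$ be states in a finite non-empty set $\mathscr X$. A process is given by a probability tree $p$, which assigns a probability mass function $p_{x_{1:k}}$ on $\mathscr X$ to each history $x_{1:k}\in\mathscr X^k$, $k\ge0$. The empty history is denoted by $\square$.

For $k\geq1$, let $\mathscr G_k$ be the set of real functions, or gambles, of $X_{1:k}$, so that $\mathscr G_k\subseteq\mathscr G_{k+1}$. Operations on gambles and inequalities between them are pointwise. The expectation of $u\in\mathscr G_k$ is

$$E_p(u):=\sum_{x_{1:k}\in\mathscr X^k}u(x_{1:k})\prod_{i=0}^{k-1}p_{x_{1:i}}(x_{i+1}).$$

For $u\in\mathscr G_{k+1}$, let $Q^p_ku(x_{1:k}):=\sum_y p_{x_{1:k}}(y)\,u(x_{1:k},y)$. Summing over the last state first gives

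$$E_p(hu)=E_p(h\,Q^p_ku)\quad\text{for all }h\in\mathscr G_k,\ u\in\mathscr G_{k+1}.\tag{1}$$

A non-empty set of processes $\mathscr P$ has lower expectation $\underline E(u):=\inf_{p\in\mathscr P}E_p(u)$ and upper expectation $-\underline E(-u)$.

### 2.2 TWO SETS OF PROCESSES

Fix a non-empty set $\mathscr M_\square$ of probability mass functions on $\mathscr X$ and, for each $k\ge1$, a non-empty set $\mathscr T_k$ of transition matrices. The model under *complete independence*, $\mathscr P^{\mathrm M}$, consists of the trees with $p_\square\in\mathscr M_\square$ such that, for each $k\geq1$, some $T_k\in\mathscr T_k$ satisfies $p_{x_{1:k}}=T_k(x_k,\cdot)$ for all $x_{1:k}$. The model under *epistemic irrelevance*, $\mathscr P^{\mathrm{EI}}\supseteq\mathscr P^{\mathrm M}$, is defined in the same way, except that $T_k\in\mathscr T_k$ may depend on $x_{1:k-1}$.

**Example 1.** *A switch with states $\mathscr X=\{0,1\}$ starts in $0$. At each step it flips with a probability between $1/4$ and $1/2$, so that*

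$$\mathscr T_k=\left\{\begin{pmatrix}1-a&a\\a&1-a\end{pmatrix}\colon \tfrac14\le a\le\tfrac12\right\}\quad\text{for all }k.\qquad\diamond$$

### 2.3 LOCAL OPERATORS

For $u\in\mathscr G_1$, let $\underline E_\square(u):=\inf_{p_\square\in\mathscr M_\square}\sum_xp_\square(x)u(x)$. For $u\in\mathscr G_{k+1}$ and $T_k\in\mathscr T_k$, define two gambles in $\mathscr G_k$ by

$$T_ku(x_{1:k}):=\sum_yT_k(x_k,y)\,u(x_{1:k},y),\qquad \underline T_ku:=\inf_{T_k\in\mathscr T_k}T_ku.\tag{2}$$

If $p$ is a Markov chain with matrices $T_k$, then $Q_k^pu=T_ku$. For any $p\in\mathscr P^{\mathrm{EI}}$, each $p_{x_{1:k}}$ is row $x_k$ of a matrix in $\mathscr T_k$, so

$$Q^p_ku\ge\underline T_ku\quad\text{for all }p\in\mathscr P^{\mathrm{EI}},\ u\in\mathscr G_{k+1}.\tag{3}$$

To treat both recursions together, we fix an *order* $r\in\{1,2\}$. Let $\mathscr G_k^r$ consist of the gambles in $\mathscr G_k$ that depend only on $X_k$ if $r=1$, and only on $(X_{k-1},X_k)$ if $r=2$, with $\mathscr G_1^r:=\mathscr G_1$. This set is closed under sums and products. If $u\in\mathscr G_{k+1}^r$, then by (2), $\underline T_ku$ depends only on $X_k$ and so belongs to $\mathscr G_k^r$.

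## 3 SUM-PRODUCT LAWS

The hypotheses of the original theorems are as follows. The cases $r=1$ and $r=2$ of (4) are Definitions 1 and 2 of De Bock et al. [2021].

**Definition 1.** *A non-empty set of processes $\mathscr P$ is* compatible *with $\mathscr M_\square$ if $\underline E=\underline E_\square$ on $\mathscr G_1$. It satisfies the* sum-product law of order $r$ *if, for all $k\geq1$, $u\in\mathscr G^r_{k+1}$ and $g,h\in\mathscr G_k$ with $h\ge0$,*

$$\underline E(g+hu)=\underline E(g+h\,\underline T_ku).\tag{4}$$

Since $g\in\mathscr G_k$ is arbitrary, we can replace it by $g-h\underline T_ku$. The law is therefore equivalent to a rule for deleting a term:

$$\underline E\big(g+h(u-\underline T_ku)\big)=\underline E(g).\tag{5}$$

For $\mathscr P^{\mathrm M}$ and $\mathscr P^{\mathrm{EI}}$, De Bock et al. [2021, Props. 1 and 2] work under the following condition.

> **(C$_r$)** For all $k\geq1$, $u\in\mathscr G^r_{k+1}$ and $\varepsilon>0$, some $T_k\in\mathscr T_k$ satisfies $T_ku\le\underline T_ku+\varepsilon$.

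For $r=2$, they write $u$ as the family of functions $u(x,\cdot)$, $x\in\mathscr X$. The condition holds, for instance, if each $\mathscr T_k$ has separately specified rows, meaning that its rows can be chosen independently.

Neither of our theorems uses their two propositions. We include a proof only to show that these too become short once the law is written as (5).

**Proposition 1.** *Under* (C$_r$)*, both $\mathscr P^{\mathrm M}$ and $\mathscr P^{\mathrm{EI}}$ satisfy the sum-product law of order $r$.*

*Proof.* Let $\mathscr P$ be either set, take $k,u,g,h$ as in Definition 1, and put $D:=h(u-\underline T_ku)$. By (1) and (3), $E_p(D)=E_p\big(h(Q_k^pu-\underline T_ku)\big)\ge0$ for all $p\in\mathscr P$. Hence $\underline E(g+D)\ge\underline E(g)$.

Given $p\in\mathscr P$ and $\varepsilon>0$, take $T_k$ from (C$_r$) and overwrite each $p_{x_{1:k}}$ by $T_k(x_k,\cdot)$. The new tree $q$ is in $\mathscr P$, because $\mathscr P$ constrains each time separately. It satisfies $E_q(g)=E_p(g)$ and $E_q(D)\le\varepsilon\max h$, so $\underline E(g+D)\le E_p(g)+\varepsilon\max h$. The infimum over $\varepsilon$ and $p$ gives (5). $\square$

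**Example 2.** *Without* (C$_r$)*, the law can fail. In either model of the switch, $E_p(X_3)=a_1+a_2-2a_1a_2$, where $a_1$ and $a_2$ are the first two flip probabilities. Thus $\underline E(X_3)=3/8$. However, $\underline T_2X_3=(1+X_2)/4$ has lower expectation $5/16$.* $\diamond$

## 4 RECURSIVE ALGORITHMS

Fix $n\ge1$, gambles $g_k\in\mathscr G_k^r$ for $1\le k\le n$, and non-negative gambles $h_k\in\mathscr G_k^r$ for $1\le k<n$. With $H_0:=1$ and $H_k:=h_1\cdots h_k$, the inference of interest is

$$f:=\sum_{k=1}^nH_{k-1}\,g_k.\tag{6}$$

The algorithm computes the gambles $\underline\pi_k\in\mathscr G_k^r$ defined by

$$\underline\pi_n:=g_n,\qquad\underline\pi_k:=g_k+h_k\,\underline T_k\underline\pi_{k+1}\quad(1\le k<n),\tag{7}$$

and returns $\underline E_\square(\underline\pi_1)$.

Multiplying the equation for $\underline\pi_k$ by $H_{k-1}$ gives

$$H_{k-1}g_k=H_{k-1}\underline\pi_k-H_k\,\underline T_k\underline\pi_{k+1}\quad(k<n),\qquad H_{n-1}g_n=H_{n-1}\underline\pi_n.$$

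Adding these $n$ equations, we obtain the identity on which both theorems rest:

$$\boxed{\,f=\underline\pi_1+\sum_{k=1}^{n-1}H_k\big(\underline\pi_{k+1}-\underline T_k\underline\pi_{k+1}\big).\,}\tag{8}$$

Our first theorem contains Theorems 1 and 2 of De Bock et al. [2021], as we check in Section 5.

**Theorem 1.** *Let $\mathscr P$ be any set of processes that satisfies the sum-product law of order $r$ and is compatible with $\mathscr M_\square$. Then $\underline E(f)=\underline E_\square(\underline\pi_1)$.*

*Proof.* The $k$-th summand in (8) has the form $h(u-\underline T_ku)$, with $0\le h=H_k\in\mathscr G_k$ and $u=\underline\pi_{k+1}\in\mathscr G_{k+1}^r$. All terms before it belong to $\mathscr G_k$. By (5), we can therefore delete the summands, from last to first, without changing the lower expectation. This leaves $\underline E(f)=\underline E(\underline\pi_1)$, which is $\underline E_\square(\underline\pi_1)$ by compatibility. $\square$

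The partial sums of (8) are the gambles that appear in the two original inductions. So for arbitrary $\mathscr P$, the gain is that one identity replaces the formulation and verification of two invariants. The $n-1$ uses of the law remain, and no proof can omit any of them. To see this, let $\mathscr X=\{0,1\}$, let each $\mathscr T_k$ contain only the identity matrix, and let $\mathscr M_\square$ contain only the point mass at $0$. The single chain that starts in $0$ and flips only at step $j<n$ is compatible and satisfies (4) for every $k\ne j$. Yet $X_n$ has expectation $1$, while the recursion returns $0$.

For imprecise Markov chains the gain is larger, because all summands can be handled at once, without any law.

**Theorem 2.** *Let $\mathscr P^{\mathrm M}\subseteq\mathscr P\subseteq\mathscr P^{\mathrm{EI}}$. Then $\underline E(f)\ge\underline E_\square(\underline\pi_1)$. Equality holds under* (C$_r$) *and, more generally, if for all $k<n$ and $\varepsilon>0$ some $T_k\in\mathscr T_k$ satisfies*

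$$H_k\big(T_k\underline\pi_{k+1}-\underline T_k\underline\pi_{k+1}\big)\le\varepsilon.\tag{9}$$

*Proof.* By (8) and (1), every process $p$ satisfies

$$E_p(f)=\sum_xp_\square(x)\underline\pi_1(x)+\sum_{k=1}^{n-1}E_p\Big(H_k\big(Q_k^p\underline\pi_{k+1}-\underline T_k\underline\pi_{k+1}\big)\Big).\tag{10}$$

For $p\in\mathscr P^{\mathrm{EI}}$, the first sum is at least $\underline E_\square(\underline\pi_1)$ and the second is non-negative by (3). This proves the inequality.

Condition (C$_r$) implies the condition in (9), because $H_k$ is bounded and non-negative. Given $\varepsilon>0$, choose $T_1,\ldots,T_{n-1}$ as in (9), any $T_k\in\mathscr T_k$ for $k\geq n$, and $p_\square\in\mathscr M_\square$ for which the first sum is at most $\underline E_\square(\underline\pi_1)+\varepsilon$. For the resulting Markov chain $p\in\mathscr P^{\mathrm M}$, (10) gives $E_p(f)\le\underline E_\square(\underline\pi_1)+n\varepsilon$. Let $\varepsilon\to0$. $\square$

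Equation (10) also explains why the two models agree. The past enters the $k$-th local minimisation only through the factor $H_k\ge0$, and such a factor cannot make an optimal row suboptimal.

**Example 3.** *Let $f$ indicate that the switch visits $1$ by time $3$, so that $g_k=X_k$ and $h_k=1-X_k$. The recursion gives $\underline\pi_2=(1+3X_2)/4$ and $\underline\pi_1(0)=7/16$. On paths that start in $0$, (8) reads*

$$f=\tfrac7{16}+\tfrac34\big(X_2-\tfrac14\big)+(1-X_2)\big(X_3-\tfrac14\big).$$

*The last two terms have non-negative expectation under every $p\in\mathscr P^{\mathrm{EI}}$, and zero expectation when $a=1/4$ at each step. This choice satisfies (9), and $\underline E(f)=7/16$ in both models. Theorem 2 thus applies even though, by Example 2, the sum-product law fails.* $\diamond$

Several results are close to Theorem 2. T'Joens et al. [2019, Thm. 2] treat epistemic irrelevance with a time-independent set of matrices that has separately specified rows. They go through a law of iterated upper expectations and a Markov property for conditional upper expectations, neither of which is needed here. Unlike De Bock et al. [2021] and us, they allow negative multipliers. Iskandar [2026, Thm. 1] treats pure sums for sets of Markov chains with compact, separately specified rows. Such recursions are also standard for robust Markov decision processes [Iyengar, 2005, Nilim and El Ghaoui, 2005], and Vandaele and De Bock [2023] connect decision processes with sum-product inferences.

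The method has precedents as well. Equation (8) is the telescoping behind potential-based reward shaping [Ng et al., 1999], and (10) is a version of the performance difference lemma [Kakade and Langford, 2002]. Iskandar [2026, Prop. 2] gives such a formula for comparing two Markov chains on a pure sum, and Wang and Atia [2026, Lemma E.3] use one to verify bounds on robust average rewards. Finally, the partial sums of (8) form a submartingale of the kind that De Cooman et al. [2014] use to define lower expectations.

## 5 SPECIAL CASES

It remains to confirm that (6) and (7) include both original algorithms. Their correctness for arbitrary sets of processes is then Theorem 1, and their correctness for $\mathscr P^{\mathrm M}$ and $\mathscr P^{\mathrm{EI}}$ under (C$_r$) is Theorem 2.

### 5.1 THE FIRST-ORDER ALGORITHM

For $r=1$, all $g_k$, $h_k$ and $\underline\pi_k$ are functions of one state, and

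$$f=\sum_{k=1}^ng_k(X_k)\prod_{\ell=1}^{k-1}h_\ell(X_\ell).$$

This inference and the recursion (7) are exactly those of De Bock et al. [2021, Thm. 1].

### 5.2 THE SECOND-ORDER ALGORITHM

For $r=2$, take $g_1=0$ and let each $h_k$ depend only on $X_k$. Then

$$f=\sum_{k=2}^ng_k(X_{k-1},X_k)\prod_{\ell=1}^{k-1}h_\ell(X_\ell).$$

Put $\rho_k:=\underline\pi_k-g_k$. By (7), $\rho_n=0$ and, for $k<n$, $\rho_k=h_k\underline T_k(g_{k+1}+\rho_{k+1})$. Hence $\rho_k$ depends only on $X_k$, and

$$\rho_k(x)=h_k(x)\inf_{T\in\mathscr T_k}\sum_yT(x,y)\big(g_{k+1}(x,y)+\rho_{k+1}(y)\big).$$

This is the recursion of De Bock et al. [2021, Thm. 2]. Since $\rho_1=\underline\pi_1$, we obtain their conclusion $\underline E(f)=\underline E_\square(\rho_1)$.

Our statement for $r=2$ is slightly more general, since $h_k$ may depend on the transition $(X_{k-1},X_k)$. For example, it covers the product $\prod_{k=2}^n\varphi_k(X_{k-1},X_k)$ of any non-negative functions $\varphi_k$. Take $h_1=1$, $h_k=\varphi_k$ for $1<k<n$, $g_n=\varphi_n$, and all other $g_k$ equal to zero.

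## 6 CONCLUSION

Both sum-product algorithms follow from the identity (8), with no assumptions beyond the original ones. In particular, the sets $\mathscr M_\square$ and $\mathscr T_k$ need not be closed or convex, and rows need not be separately specified. For the two types of imprecise Markov chain, the whole proof consists of adding up the recursion, taking an expectation, and choosing nearly optimal local models.

Equation (10) also gives the exact amount by which a process exceeds the computed bound. A natural next step is to use it to estimate how conservative the algorithms are when the rows of $\mathscr T_k$ are coupled so that (9) fails.

## References

Jasper De Bock, Alexander Erreygers, and Thomas Krak. Sum-product laws and efficient algorithms for imprecise Markov chains. In *Proceedings of UAI 2021*, PMLR 161, pages 1476–1485, 2021.

Gert de Cooman and Filip Hermans. Imprecise probability trees: Bridging two theories of imprecise probability. *Artificial Intelligence*, 172(11):1400–1427, 2008.

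Gert de Cooman, Jasper De Bock, and Stavros Lopatatzidis. A study of imprecise Markov chains: Joint lower expectations and point-wise ergodic theorems, 2014. arXiv:1411.4173.

Rowan Iskandar. Imprecise transition matrices for Markov cohort models: Lower and upper expectations with a practical health-economic application, 2026. arXiv:2606.25716.

Garud N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *Proceedings of ICML 2002*, pages 267–274, 2002.

Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of ICML 1999*, pages 278–287, 1999.

Arnab Nilim and Laurent El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

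Natan T'Joens, Thomas Krak, Jasper De Bock, and Gert de Cooman. A recursive algorithm for computing inferences in imprecise Markov chains. In *Proceedings of ECSQARU 2019*, pages 455–465. Springer, 2019. arXiv:1905.12968.

Pieter-Jan Vandaele and Jasper De Bock. Policy iteration for sum-product inferences. Poster abstract, ISIPTA 2023.

Yue Wang and George Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes, 2026. arXiv:2609.28792.
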